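# Near Miss Focusing: An Almost Polynomial Algorithm for Disjunctive Concepts, with a Tight Statistical Tradeoff in the Number of Near Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Near misses make conjunctive concepts easy to learn, because each one names a feature that the concept restricts. When the concept is a disjunction, the disjuncts can hide each other's near misses. This article describes the Near Miss Focusing (NMF) algorithm, which learns any disjunction of $s$ conjunctive concepts over $k$ bounded features, under any smooth distribution, from random examples with $r$ near misses attached to each positive. For fixed accuracy it uses polynomially many examples, polynomial space, and time $\mathrm{poly}(k)\,s^{O((\log s)/r+\log\log s)}$. Its output is a disjunction of $O(s)$ conjunctive concepts. In particular, polynomial-size DNF can be learned in time $k^{O(\log\log k)}$ from queries that change a single feature of a random example. The best published bound for such queries was $k^{O(\log k)}$, even under the uniform distribution. The article also proves that the dependence on $r$ is optimal among statistical learners: for $r$ up to a constant times $\log s/\log\log s$, their complexity is $s^{\Theta((\log s)/r)}$.

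## Introduction

A *near miss* is a negative example that differs from a positive example in one feature. Winston [1975] proposed that such examples are what allow a concept to be taught quickly. Since only one feature has changed, the learner knows which feature to blame.

For conjunctive concepts this proposal is well understood. The candidate elimination algorithm [Mitchell, 1982] keeps every maximally general concept consistent with the data, and negative examples whose blame is ambiguous can make that set exponentially large [Haussler, 1988]. Focusing algorithms [Bundy *et al.*, 1985] keep a single upper bound on the target instead. Smith and Rosenbloom [1990] proved that, for tree-structured features, the positives and near misses in a convergent sample are already convergent. Their INBF algorithm therefore specializes only on near misses, and runs in polynomial time.

Conjunctions, however, can be learned to high accuracy from ordinary random examples [Valiant, 1984]. A harder test of Winston's proposal is a class for which ordinary examples seem too weak. The standard such class is that of disjunctions of conjunctions, or DNF. For polynomial-size DNF over $k$ Boolean features, uniform random examples give time $k^{O(\log k)}$ [Verbeurgt, 1990], and no statistical learner does better [Blum *et al.*, 1994]. Jackson [1997] achieves polynomial time, but asks for the labels of instances far from any that were observed.

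Awasthi *et al.* [2013] asked what can be learned when queries must stay near observed examples. They learn DNF under the uniform distribution in time $k^{O(\log\log k)}$, with queries that change $O(\log k)$ features at once and a hypothesis that is not a DNF. Near misses correspond to the most restrictive case of their model, *1-local queries*, which change one feature. Bary-Weisberg *et al.* [2020] use these to learn DNF with "evident" examples, whose near misses spell out an entire disjunct. To our knowledge, no bound below $k^{O(\log k)}$ has been published for general DNF with 1-local queries.

This article introduces the NMF algorithm, which learns general DNF from near misses in almost polynomial time. It assumes nothing about how the disjuncts overlap. It allows tree- or lattice-structured features of bounded size, works under every smooth distribution without knowing that distribution, and returns a disjunction in the original language. The article also measures how much each near miss contributes. Attaching $r$ of them to each positive example divides the exponent of the running time by $r$, until it reaches order $\log\log k$. No statistical learner gains more than this. A constant number per example thus leaves the statistical complexity at $k^{\Theta(\log k)}$, while $\log k/\log\log k$ per example make it almost polynomial.

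The next section defines the problem and explains the difficulty. The algorithm and a comparison of bounds follow. Two sections then prove the upper and lower bounds, and the last discusses limitations.

## Overlapping Disjuncts

An instance is a tuple in $X_1\times\dots\times X_k$, where $|X_i|\le b$ and $b\ge2$. Each feature has a family of *nodes*. These are nonempty subsets of $X_i$, and they include $\mathrm{ANY}=X_i$. They may form a tree, a lattice, or any other hierarchy.

A *term*, or conjunctive concept, is a product $T=T_1\times\dots\times T_k$ of nodes. Its *support* $\mathrm{supp}(T)$ is the set of features on which it is not ANY, and its *width* is the size of its support. The term of width zero is written $\top$. The target $C$ is a union of at most $s$ terms.

Examples are drawn from an unknown distribution $D$, and the error of a hypothesis $\hat C$ is $D(C\triangle\hat C)$. Following Awasthi *et al.* [2013], $D$ is *$\alpha$-smooth* if $D(x)\le\alpha D(x')$ whenever $x$ and $x'$ differ in one feature. This allows strong dependence among features. For instance, any distribution becomes $(b/p)$-smooth if each feature is independently replaced by a uniform value with probability $p$. We treat $\alpha$ and $b$ as constants.

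A feature $i$ is *guilty* at a positive instance $x$ if some change to $x_i$ alone gives a negative instance. Let $N(x)$ be the set of guilty features. Each example comes with its label, and near misses are supplied in one of two ways.

* **Teacher protocol.** For a positive $x$, the teacher picks a uniformly random set $R(x)\subseteq N(x)$ of size $\min(r,|N(x)|)$ and shows one near miss for each feature in it. For a negative $x$, $R(x)=\emptyset$.
* **Probe protocol.** The learner probes up to $r$ features of its choice, adaptively. Probing $i$ returns the labels of the instances that differ from $x$ only on $i$.

With $r=k$, the probe protocol is learning with 1-local queries. All results below hold for both protocols.

If $C$ is a single term, then $N(x)$ is its support. In general we know only that

$$N(x)\subseteq\mathrm{supp}(T)\quad\text{whenever }x\in T\subseteq C. \tag{1}$$

This inclusion can be strict for every example. Consider the concept "the three bits are not all equal". Every positive instance has exactly one guilty feature, yet every term inside the concept has width at least two. A term must therefore be assembled from pieces seen in different examples, and the learner has to decide which pieces belong together.

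## The Algorithm

NMF starts from $\top$ and specializes an upper bound $U$ on some target term. If $U$ still covers many negatives, then some *set* of the features missing from $U$ is often guilty all at once among the positives under $U$. Only a few sets are guilty that often, so NMF can try them all. A set with more than $r$ members cannot be observed whole, and NMF then specializes on $r$ of its members.

Let $s\ge2$ and $0<\varepsilon\le1/2$, and put $\beta=\alpha b$. Let $K$ be the least positive integer with $K/\beta\ge2+\ln(2\beta)+2\ln(eK)$. Define

$$w=\lceil\beta\ln(8s/\varepsilon)\rceil,\qquad W=Kw,\qquad t=\lceil s\ln(4/\varepsilon)\rceil,\qquad \delta=\frac{\varepsilon}{6t},$$

$$\theta_a=(2\beta)^{-a}\binom Wa^{-2},\qquad \Gamma=(2\beta)^w(eK)^{2w},\qquad \tau=\frac{\delta}{16\Gamma}.$$

For a term $U$, let $\mathrm{neg}(U)=D(U\setminus C)$. For a set $A$ of features with $1\le|A|\le r$, let $\mathrm{freq}(U,A)$ be the probability that an example lies in $U\cap C$ and all of $A$ is seen to be guilty. In the teacher protocol this means $A\subseteq R(x)$. In the probe protocol the learner probes $A$, so it means $A\subseteq N(x)$.

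Figure 1 gives the algorithm. There, `est` denotes an estimate with additive error at most $\tau$.

```
NMF()
  recurring = {}; candidates = {}; hypothesis = {}
  FOR a = 1 TO min(r, w) DO
    FOR each set A of a features that is a singleton, or is a
        member of recurring plus one feature, DO
      IF est freq(⊤, A) > 2τ THEN add A to recurring
  FOCUS(⊤)
  IF candidates is not empty THEN REPEAT t times
    Add to hypothesis the candidate U that maximizes
        est D((U ∩ C) \ hypothesis)
  RETURN hypothesis

FOCUS(U)
  IF est neg(U) ≤ 2δ THEN add U to candidates
  ELSE FOR each A in recurring that is disjoint from supp(U)
           and has |A| + width(U) ≤ w DO
    IF |A| = r OR est freq(U, A) ≥ θ_|A| · est neg(U) / 2 THEN
      FOR each U' obtained from U by choosing a node other
          than ANY for every feature of A DO
        FOCUS(U')
```

**Figure 1: Near Miss Focusing**

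The first loop is the levelwise search of Agrawal and Srikant [1994], and the last is the usual greedy cover. FOCUS is related to the decision tree algorithm of Blanc *et al.* [2021], which branches on individually influential features. For DNF, Theorem 2 shows that statistics of single near misses are insufficient, so the joint guilt of several features is essential.

## Time/Space Summary

The table is for $s=k$ and fixed $\varepsilon\le1/3$.

| Information beyond labels | Distributions | Complexity | Hypothesis |
|---|---|---|---|
| None [Verbeurgt, 1990] | uniform | $k^{O(\log k)}$ | DNF |
| Arbitrary queries [Jackson, 1997] | uniform | $k^{O(1)}$ | not a DNF |
| $O(\log k)$-local queries [Awasthi *et al.*, 2013] | uniform | $k^{O(\log\log k)}$ | not a DNF |
| 1-local queries (Theorem 1) | smooth | $k^{O(\log\log k)}$ | DNF |
| $r$ near misses (Theorem 1) | smooth | $k^{O((\log k)/r+\log\log k)}$ | DNF |
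| $r$ near misses, statistical learners (Theorem 2) | uniform | $k^{\Omega((\log k)/r)}$ | any |

The last row applies for $r$ up to a constant times $\log k/\log\log k$. NMF uses polynomial space and polynomially many examples for every $r$. With all near misses available, its time is polynomial in $k$ as well whenever $s/\varepsilon\le k^{O(1/\log\log k)}$.

## Near Miss Sufficiency Theorem

A *statistic* is a possibly randomized procedure that handles one example under the protocol and returns a number in $[-1,1]$. A *statistical learner* [Kearns, 1998] does not see individual examples. It chooses statistics adaptively and is told the expectation of each, up to an additive *tolerance*. Logarithms written $\log$ are to base 2.

**Theorem 1 (Near Miss Sufficiency Theorem)** *Let $C$ be a union of at most $s$ terms, let $D$ be $\alpha$-smooth, let $r\ge1$, and put $L=\log(s/\varepsilon)$. In either protocol, with probability at least $0.99$, NMF returns a union of at most $\lceil s\ln(4/\varepsilon)\rceil$ terms with error at most $\varepsilon$. It uses $\mathrm{poly}(k,s/\varepsilon)$ examples and space, and time*

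$$\mathrm{poly}(k)\,(s/\varepsilon)^{O(L/r+\log L)}.$$

*It can also be run, within the same time, as a statistical learner with tolerance $(\varepsilon/s)^{O(1)}$.*

### Definitions, Lemmas, and Observations

**Definition 1** *A term $U$ is a* part *of a term $T$ if each $U_i$ is either $T_i$ or ANY. In particular $U\supseteq T$.*

**Definition 2** *$C_j$ is the union of the target terms of width at most $j$, and*
$$g(U,A)=D\{x\in U\cap C_W: A\subseteq N(x)\}.$$

**Observation 1** *Given the values of any other features, each value of feature $i$ has conditional probability at least $1/\beta$. Consequently $D(C\setminus C_w)\le\varepsilon/8$ and $D(C\setminus C_W)\le\tau$.*

When all other features are given, the first claim follows from smoothness. The general case follows by averaging. A term of width $j$ thus has probability at most $e^{-j/\beta}$, so $D(C\setminus C_j)\le se^{-j/\beta}$. This gives the bound for $C_w$. Since $t\le8s/\varepsilon$, we have
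$$\ln(16s/\delta)\le3\ln(8s/\varepsilon)\le2w.$$
The choice of $K$ now gives $se^{-W/\beta}\le\tau$. We also obtain $\ln(1/\delta)\le W$.

**Observation 2** *For $1\le|A|\le\min(r,w)$,*
$$g(U,A)\Big/\binom W{|A|}\ \le\ \mathrm{freq}(U,A)\ \le\ g(U,A)+\tau.$$
*Also, $\mathrm{freq}(U,A)$ does not decrease when $U$ grows or $A$ shrinks.*

By (1), $|N(x)|\le W$ on $C_W$. At such an $x$, the teacher includes a given $A\subseteq N(x)$ with probability at least $1/\binom W{|A|}$, and probing $A$ always finds it guilty. This gives the lower bound. The upper bound follows from Observation 1, and monotonicity is immediate.

**Lemma 1 (Negatives force joint guilt)** *Let $U$ be a part of a term $T\subseteq C$, and let $F=\mathrm{supp}(T)\setminus\mathrm{supp}(U)$. Then*
$$\mathrm{neg}(U)\le\sum_{\emptyset\ne A\subseteq F}\beta^{|A|}\,D\{x\in U\cap C:A\subseteq N(x)\}.$$

**Lemma 2 (Guilt is scarce)** *If $U$ is any term with $\mu=\mathrm{neg}(U)>0$, then*
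$$\sum_{i\notin\mathrm{supp}(U)}g(U,\{i\})\le\beta^2W\mu\ln(1/\mu).$$

### Proof of Theorem 1

Assume for now that every estimate is within $\tau$ of its true value. For $a\le w$ we have $\binom Wa\le(eK)^w$, and so $\theta_a\ge1/\Gamma$. If FOCUS does not stop at $U$, then $\mu=\mathrm{neg}(U)$ satisfies

$$\mu\ge\delta\qquad\text{and}\qquad\tau\le\theta_a\mu/16\quad(1\le a\le w). \tag{2}$$

In that case the estimate of $\mu$ lies between $15\mu/16$ and $17\mu/16$.

**(1) Every target term of width at most $w$ is contained in a candidate.**

Let $T$ be such a term, and suppose FOCUS is called on a part $U$ of $T$ and does not stop. We show that it makes a call on a wider part of $T$. The claim then follows, because $\top$ is a part of $T$ and FOCUS stops at $T$ itself.

With $F$ as in Lemma 1,
$$\sum_{\emptyset\ne A\subseteq F}2^{-|A|}\binom W{|A|}^{-1}<1.$$
Lemma 1 therefore gives a nonempty $A\subseteq F$, of size $a$ say, such that
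$$D\{x\in U\cap C:A\subseteq N(x)\}\ge\frac{\mu}{(2\beta)^a\binom Wa}.$$
Choose $B\subseteq A$ with $|B|=\min(a,r)$. Observations 1 and 2 give
$$\mathrm{freq}(U,B)\ge\frac{\mu}{(2\beta)^a\binom Wa\binom W{|B|}}-\tau\ge\frac\delta\Gamma-\tau=15\tau. \tag{3}$$
By monotonicity every nonempty subset of $B$ passes the test in the first loop, so $B$ is in `recurring`.

If $|B|=r$, FOCUS accepts $B$. Otherwise $B=A$. By (2) and (3), the estimate of $\mathrm{freq}(U,B)$ is then at least $\theta_a\mu-2\tau\ge7\theta_a\mu/8$, so $B$ is again accepted. Choosing the node $T_i$ for every $i\in B$ gives the required part of $T$.

**(2) The search is small.**

A set $A$ in `recurring` has $\mathrm{freq}(\top,A)>\tau$, and hence $g(\top,A)>0$. By inclusion (1), it lies in the support of a target term of width at most $W$. Thus `recurring` has at most $s2^W$ members.

Consider any call at a term $U$ that does not stop, and fix $a<r$ with $1\le a\le w$. An accepted set $A$ of size $a$ satisfies
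$$g(U,A)\ge\tfrac{15}{32}\theta_a\mu-2\tau\ge\theta_a\mu/3.$$
A set of $j\le W$ features has at most $jW^{a-1}$ subsets of size $a$. So, by Lemma 2,
$$\sum_{|A|=a,\ A\cap\mathrm{supp}(U)=\emptyset}g(U,A)\ \le\ W^{a-1}\!\!\sum_{i\notin\mathrm{supp}(U)}g(U,\{i\})\ \le\ \beta^2W^a\mu\ln(1/\delta).$$
The factor $\mu$ cancels between these two bounds. The number of accepted sets of size $a$ is at most
$$3\beta^2W^{a+1}/\theta_a\le(6\beta^3W^4)^a.$$

At most $s2^W$ sets of size $r$ are accepted, and each feature has at most $2^b$ nodes. Put
$$\Lambda=2^b\max\{6\beta^3W^4,\ (s2^W)^{1/r}\}.$$
For every $a$, each call makes at most $\Lambda^a$ calls that increase the width by $a$. An integer $j$ can be written as an ordered sum of positive integers in at most $2^j$ ways, so there are at most $(2\Lambda)^j$ calls of width $j$. Since $w=\Theta(L)$, the total number of calls is at most
$$2(2\Lambda)^w=2^{O(w\log w+w^2/r)}=(s/\varepsilon)^{O(\log L+L/r)}.$$

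**(3) The hypothesis is accurate.**

If there are no candidates, then $C_w$ is empty by step (1), and the empty hypothesis has error at most $\varepsilon/8$.

Otherwise, let $e_j$ be the probability of the positives left uncovered after $j$ greedy rounds. By step (1), at most $s$ candidates cover $C_w$. Some candidate therefore gains at least $(e_j-\varepsilon/8)/s$. The chosen candidate gains at most $2\tau\le\varepsilon/(8s)$ less than this, so
$$e_{j+1}-\varepsilon/4\le(1-1/s)(e_j-\varepsilon/4).$$
It follows that $e_t\le\varepsilon/2$. Every candidate has $\mathrm{neg}(U)\le3\delta$, so the false positives have probability at most $3\delta t=\varepsilon/2$.

**(4) The estimates can be obtained.**

Each estimate is the expectation of a statistic, and $1/\tau=(s/\varepsilon)^{O(1)}$. This proves the claim about statistical learners.

To use examples instead, note that each event being estimated is specified by at most $t+1$ terms of width at most $w$ and a set of at most $w$ features. The number of such events is $\exp(O(tw\log(2k)))$. By Hoeffding's inequality and a union bound, a single sample of size $O(\tau^{-2}tw\log(2k))$ estimates all of them in the teacher protocol.

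In the probe protocol, use one sample for the events that involve only labels. For each set $A$ tested in the first loop, draw a fresh sample, probe it on $A$, and use it for every $\mathrm{freq}(\cdot,A)$. As long as the estimates are accurate, at most $k(s2^W+1)$ sets are tested. A further union bound shows that polynomially many examples suffice. In either protocol, the algorithm is stopped if it exceeds the bounds proved above.

Finally, the candidates need not be stored. They can be regenerated from the stored examples by depth-first search in each of the $t$ greedy rounds. This gives polynomial space. □

### Proof of Lemma 1

The argument rests on the fact that a minimal change which alters a label is sensitive in each of its features, an observation due to Nisan [1991].

Fix an instance $v\in T$, and let $z\in U\setminus C$. For $A\subseteq F$, let $z^A$ be $z$ with the values on $A$ replaced by those of $v$. Every $z^A$ lies in $U$, and $z^F$ lies in $T$. Choose an inclusion-minimal $A$ such that $x=z^A$ is positive. Since $z$ is negative, $A$ is nonempty.

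For each $i\in A$, the instance $z^{A\setminus\{i\}}$ is negative and differs from $x$ only on $i$. Hence $A\subseteq N(x)$.

Smoothness gives $D(z)\le\alpha^{|A|}D(x)$, and a given pair $(x,A)$ arises from at most $b^{|A|}$ instances $z$. Summing over $z$ proves the lemma. □

### Proof of Lemma 2

We adapt the satisfiability coding lemma [Paturi *et al.*, 1999] to smooth distributions. For a negative $z$, let $\sigma(z)$ count the features $i$ such that a change to $z_i$ alone gives a member of $C_W$. We first show that

$$\sum_{z\notin C}D(z)\,e^{\sigma(z)/(\beta W)}\le1. \tag{4}$$

Fix an ordering of the features and generate an instance one feature at a time. Call a value *forbidden* if, together with the values already chosen, it makes every completion positive. Draw each value from its law under $D$ given the earlier values, conditioned on not being forbidden. Stop if all values are forbidden.

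On the path that generates a negative $z$, none of $z$'s own values is forbidden. Let $f(z)$ count the steps on that path at which some other value is forbidden. By Observation 1, the conditioning at each such step multiplies the probability of $z$'s value by at least $(1-1/\beta)^{-1}\ge e^{1/\beta}$. The probabilities of generating the different instances sum to at most one, so
$$\sum_{z\notin C}D(z)e^{f(z)/\beta}\le1.$$

Now choose the ordering uniformly at random. Suppose that changing $z_i$ puts $z$ in a target term $T$ of width at most $W$. Then $i\in\mathrm{supp}(T)$, and with probability at least $1/W$ it comes last in that support. When it does, the changed value is forbidden. Thus $\mathbb E f(z)\ge\sigma(z)/W$, and Jensen's inequality gives (4).

Restrict the sum in (4) to $U\setminus C$ and apply Jensen's inequality again. This gives
$$\sum_{z\in U\setminus C}D(z)\sigma(z)\le\beta W\mu\ln(1/\mu).$$

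Finally, consider a pair $(x,i)$ with $x\in U\cap C_W$ and $i\in N(x)\setminus\mathrm{supp}(U)$. Assign to it a near miss $z$ of $x$ on feature $i$. Then $z\in U\setminus C$, the feature $i$ is counted in $\sigma(z)$, and $D(x)\le\alpha D(z)$. Each pair $(z,i)$ is used at most $b$ times. The sum in the lemma is therefore at most $\beta\sum_{z\in U\setminus C}D(z)\sigma(z)$. □

## Near Miss Necessity Theorem

The term $L/r$ in Theorem 1 is the cost of joining sets of $r$ guilty features by exhaustive search. The next theorem shows that a statistical learner cannot avoid this cost, even with unlimited computation and an arbitrary hypothesis.

**Theorem 2 (Near Miss Necessity Theorem)** *There is a constant $\gamma>0$ such that the following holds for all large $s$ and all integers $r$ with $1\le r\le\gamma\log s/\log\log s$. Put $Q=s^{\gamma(\log s)/r}$. In either protocol, consider a randomized statistical learner that uses at most $Q$ statistics, each with tolerance at least $1/Q$, under the uniform distribution on $s$ Boolean features. There is a DNF with at most $s$ terms, and a valid way of answering the statistics, for which the learner's error exceeds $1/3$ with probability at least $9/10$.*

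Measure a statistical learner by the larger of its number of statistics and its inverse tolerance. In this range of $r$, Theorems 1 and 2 show that the best achievable value is $s^{\Theta((\log s)/r)}$.

### The Hard Concepts

The construction combines the parity concepts of Blum *et al.* [1994] with the polynomial set systems of Nisan and Wigderson [1994]. Parities keep the values of the features from revealing the terms. Polynomials keep any $r$ guilty features from revealing them.

Put
$$n=\lfloor\log s\rfloor,\qquad h=\lfloor n/4\rfloor,\qquad d=\lfloor n/(128r)\rfloor,\qquad q=2^d,\qquad M=(n+1)q^r.$$
For small $\gamma$ and large $s$ we have $q\ge3(n+1)$. Hence
$$3M\le q^{2r}\le2^{n/64}. \tag{5}$$

Fix distinct $a_1,\dots,a_n\in\mathbb F_q$. Fix also a binary $h\times n$ matrix $H$ such that every nonempty sum of its rows has at least $n/8$ ones. Such a matrix exists: by Hoeffding's inequality, a random one fails with probability at most $2^he^{-9n/32}<1$. In particular $H$ has rank $h$. Write $H_j$ for its $j$th column.

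A *block* has Boolean features $(j,v)$, for $1\le j\le n$ and $v\in\mathbb F_q$. The features with a given $j$ form a *group*. A *key* $\pi=(\pi_1,\dots,\pi_n)$ is a tuple of permutations of $\mathbb F_q$. Each of the $q^r$ polynomials $P$ of degree less than $r$ selects one feature from every group:
$$S_P=\{(j,\pi_j(P(a_j))):1\le j\le n\}.$$
Let $x_P\in\mathbb F_2^n$ be the restriction of $x$ to $S_P$, and call $Hx_P$ the *syndrome* of $P$. The block is positive if some syndrome is zero. It is a union of $q^r2^{n-h}$ terms.

The target is the disjunction of $m=2^{h-1}/q^r$ blocks on disjoint features, with independent uniformly random keys. It has at most $2^{n-1}\le s$ terms and $mnq\le s$ features. Irrelevant features are added to bring the total to $s$.

### Definitions, Lemmas, and Observations

The statements in this subsection concern one block.

**Definition 3 (Record)** *The record $Z_\pi(x)$ is the set of pairs $(P,Hx_P)$ whose syndrome belongs to $\{0,H_1,\dots,H_n\}$. At most $M$ pairs can occur in records.*

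Given the key, the record determines the labels of $x$ and all its neighbors, by the following rule. The instance $x$ is positive if and only if the record contains some $(P,0)$. The neighbor obtained by flipping $(j,v)$ is positive if and only if the record contains either $(P,H_j)$ with $(j,v)\in S_P$, or $(P,0)$ with $(j,v)\notin S_P$.

**Definition 4 (Ideal block)** *In the ideal block, $x$ is uniform, and the syndromes are drawn uniformly, independently of each other and of $x$. Call the resulting record $Z^*$. Labels and near misses are computed from $Z^*$ by the rule above.*

**Observation 3** *For a fixed statistic, the expectations in the real and ideal blocks can be written as*
$$\sum_o\mathbb E\big[\psi_o(x)\,\Psi_{o,\pi}(Z_\pi(x))\big]\qquad\text{and}\qquad\sum_o\mathbb E[\psi_o(x)]\;\mathbb E[\Psi_{o,\pi}(Z^*)].$$
*There are at most $2^n$ summands. Each $\psi_o$ takes values in $[-1,1]$ and does not depend on $\pi$. Each $\Psi_{o,\pi}$ takes values in $[0,1]$.*

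Here $o$ ranges over the possible *outcomes*. In the teacher protocol, an outcome is a label together with a set $R$. The function $\Psi_{o,\pi}$ is its probability given the record, and $\psi_o(x)$ is the mean output of the statistic on $x$ and $o$.

In the probe protocol, an outcome is a set $A$ of at most $r$ features, together with labels for $x$ and its neighbors along $A$. The function $\Psi_{o,\pi}$ indicates that these labels are correct. For a deterministic statistic, $\psi_o(x)$ is its output if, on $x$ and these labels, it probes exactly $A$, and is zero otherwise. For a randomized statistic, average over its coins.

In both cases the number of outcomes is at most $2^{r+1}(nq+1)^r\le2^n$.

**Lemma 3 (The ideal block hides the key)** *The expectation of a statistic in the ideal block does not depend on $\pi$.*

**Lemma 4 (The real block is nearly ideal)** *For every fixed $\psi$ with values in $[-1,1]$,*
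$$\mathbb E_\pi\ \max_\Psi\ \Big|\,\mathbb E_x[\psi(x)\Psi(Z_\pi(x))]-\mathbb E[\psi]\,\mathbb E[\Psi(Z^*)]\,\Big|\ \le\ 3q^{-n/64},$$
*where $\Psi$ ranges over the functions from sets of pairs to $[0,1]$.*

### Proof of Theorem 2

By Observation 3 and the two lemmas, every statistic for one block has a value in the ideal block that does not depend on the key. Its real value differs from this by at most $3\cdot2^nq^{-n/64}$, on average over the key.

An example for the whole target can be produced from examples for its blocks. Its label is the disjunction of their labels. In the teacher protocol, if exactly one block is positive, the guilty features are those of that block, and we show that block's set $R$. In every other case no near miss is shown. In the probe protocol, a probe is passed to the block containing the feature, and the answer is combined with the labels of the other blocks. These rules still make sense when some blocks are ideal.

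Fix a statistic for the whole target. Let $V_i$ be its expectation when the first $i$ blocks are real and the others are ideal with the identity key. Once the first $i-1$ keys are fixed, simulating all blocks other than $i$, along with the irrelevant features, turns it into a statistic for block $i$. This statistic does not depend on the $i$th key. Hence $\mathbb E|V_i-V_{i-1}|\le3\cdot2^nq^{-n/64}$, and
$$\mathbb E|V_m-V_0|\le\Delta:=3\cdot2^{2n-nd/64}.$$
Since $d\ge\log n$ and $d\ge n/(256r)$, we have $\Delta\le2^{-n^2/(2^{15}r)}$ for large $s$. For small enough $\gamma$, it follows that $(Q+1)Q\Delta\le1/10$.

Fix the learner's coins, and run it with each statistic answered by its value $V_0$. The resulting statistics and hypothesis do not depend on the keys. Add one more statistic, the indicator that the hypothesis disagrees with the label. By Markov's inequality, with probability at least $9/10$ over the keys, all of these statistics satisfy $|V_m-V_0|\le1/Q$. In that event the answers given were valid.

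When all blocks are ideal, the label is independent of $x$. It is positive with probability
$$1-(1-2^{-h})^{2^{h-1}}\in[0.39,\ 0.5].$$
The last statistic therefore has $V_0\ge0.39$. In the event above, the true error is at least $0.39-1/Q>1/3$.

For each target, answer a statistic with $V_0$ when that is valid, and with $V_m$ otherwise. The learner then fails with probability at least $9/10$ over the keys and its coins. Some fixed choice of keys makes it fail at least that often. □

### Proof of Lemma 3

Since $x$ is independent of $Z^*$, it is enough to show that $\mathbb E[\Psi_{o,\pi}(Z^*)]$ does not depend on $\pi$ for any outcome $o$.

*Teacher protocol.* The probability of a negative label does not involve the key. If the label is positive, some $(P,0)$ is in the record, and all guilty features lie in $S_P$. So $R$ contains at most one feature from each group.

First take the identity key. For a polynomial $P'$ of degree less than $r$, the map $(j,v)\mapsto(j,v+P'(a_j))$ preserves groups and sends $S_P$ to $S_{P+P'}$. Because the syndromes are independent and identically distributed, this map preserves the law of the outcome. By interpolation, such a map takes $R$ to any other set with one feature in each of the same groups. The probability of showing $R$ thus depends only on which groups it meets. Another key merely renames features within groups, so it gives the same probabilities.

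*Probe protocol.* Fix $A$ with $|A|\le r$. The labels of $x$ and its neighbors along $A$ are determined by the syndromes and the traces $S_P\cap A$. Their joint law therefore depends only on how many polynomials have each trace.

For $B\subseteq A$, the number of $P$ with $S_P\supseteq B$ is zero if $B$ has two features in one group. Otherwise it is $q^{r-|B|}$, by interpolation. These counts do not depend on the key, and by inclusion-exclusion they determine the number of polynomials with each trace. □

### Proof of Lemma 4

**(1) Small parts of the record.**

Take distinct polynomials $P_1,\dots,P_u$ with $u\le d$, and vectors $y=(y_1,\dots,y_u)\in(\mathbb F_2^h)^u$, not all zero. The bit $\sum_i y_i^{\mathsf T}Hx_{P_i}$ is the parity of some set $Y_\pi(y)$ of features.

Choose $i$ with $y_i\ne0$. The vector $y_i^{\mathsf T}H$ has at least $n/8$ ones. Distinct polynomials agree at fewer than $r$ points, so $P_i$ shares its selected feature with one of the others in at most $dr\le n/128$ groups. Unshared features do not cancel. Hence $Y_\pi(y)$ meets at least $n/16$ groups, and it has at most $d<q$ features in each.

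This has two consequences. First, every such parity is unbiased, so any $d$ real syndromes are independent and uniform. Second, as $\pi$ varies, $Y_\pi(y)$ is uniform over a family of at least $q^{n/16}$ sets. Write $\hat\psi(Y)=\mathbb E[\psi(x)(-1)^{\sum_{i\in Y}x_i}]$. Parseval's identity and the Cauchy-Schwarz inequality then give
$$\mathbb E_\pi|\hat\psi(Y_\pi(y))|\le q^{-n/32}.$$

Let $J$ be a set of $u\le d$ pairs. If two of them share a polynomial, then $J$ is contained in no real or ideal record. Otherwise, expand the indicator of $J\subseteq Z_\pi(x)$ in parities:
$$\mathbb E_x\big[\psi(x)\mathbf 1\{J\subseteq Z_\pi(x)\}\big]-\mathbb E[\psi]\Pr[J\subseteq Z^*]=2^{-hu}\sum_{y\ne0}\pm\hat\psi(Y_\pi(y)).$$
Let $\eta_J(\pi)$ be the absolute value of the left side. In both cases
$$\mathbb E_\pi\,\eta_J(\pi)\le q^{-n/32}. \tag{6}$$

**(2) The whole record.**

By Möbius inversion, $\Psi(Z)=\sum_{J\subseteq Z}c_J$ with $|c_J|\le2^{|J|}$. Let $\Psi'(Z)$ be the same sum restricted to $|J|<d$. The two agree when $|Z|<d$. When $z=|Z|\ge d$, the inequality $\binom zi\le\binom zd\binom di$ gives
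$$|\Psi(Z)-\Psi'(Z)|\le1+\sum_{i<d}2^i\binom zi\le3^d\binom zd.$$

In both the real and the ideal block, any $d$ syndromes are independent and uniform. So $\mathbb E\binom{|Z|}d\le(M2^{-h})^d$. By (5), replacing $\Psi$ with $\Psi'$ changes each of the two expectations in the lemma by at most
$$(3M2^{-h})^d\le q^{n/64-h}\le q^{-n/64}.$$

For every $\Psi$, the difference in the lemma is therefore at most
$$2q^{-n/64}+\sum_{|J|<d}2^{|J|}\eta_J(\pi).$$
This bound does not involve $\Psi$. By (5),
$$\sum_{|J|<d}2^{|J|}\le(2M)^d\le q^{2rd}\le q^{n/64}.$$
Averaging over $\pi$ and applying (6) completes the proof. □

## Conclusions and Limitations

Near misses remain useful when the target is an arbitrary disjunction, even if no example reveals any one disjunct. They reduce the time for learning DNF from quasi-polynomial to almost polynomial under every smooth distribution. For statistical learners, their value depends on how many belong to the *same* positive example, and Theorems 1 and 2 determine that dependence up to a constant factor in the exponent for $r$ up to order $\log s/\log\log s$.

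Unlike INBF, NMF is a batch algorithm, explores several specializations, and learns the target approximately. Its bounds assume that $\alpha$ and the number of values per feature are constant. Some assumption on the distribution is to be expected, since local queries do not make distribution-free learning of DNF easier [Bary-Weisberg *et al.*, 2020]. Like the bound of Blum *et al.* [1994], Theorem 2 applies only to statistical learners, and does not cover methods such as Gaussian elimination on individual examples. It also does not show that the $\log\log s$ term is necessary. Whether a learner with unrestricted hypotheses can reach polynomial time from all the near misses remains open.

## References

(Agrawal and Srikant, 1994) R. Agrawal and R. Srikant. Fast algorithms for mining association rules. In *VLDB*, 1994.

(Awasthi *et al.*, 2013) P. Awasthi, V. Feldman, and V. Kanade. Learning using local membership queries. In *COLT*, 2013. arXiv:1211.0996.

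(Bary-Weisberg *et al.*, 2020) G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz. Distribution free learning with local queries. In *ALT*, 2020. arXiv:1603.03714.

(Blanc *et al.*, 2021) G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. In *FOCS*, 2021. arXiv:2109.00637.

(Blum *et al.*, 1994) A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

(Bundy *et al.*, 1985) A. Bundy, B. Silver, and D. Plummer. An analytical comparison of some rule-learning programs. *Artificial Intelligence*, 27, 1985.

(Haussler, 1988) D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36, 1988.

(Jackson, 1997) J. C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55, 1997.

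(Kearns, 1998) M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

(Mitchell, 1982) T. M. Mitchell. Generalization as search. *Artificial Intelligence*, 18, 1982.

(Nisan, 1991) N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20, 1991.

(Nisan and Wigderson, 1994) N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

(Paturi *et al.*, 1999) R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.

(Smith and Rosenbloom, 1990) B. D. Smith and P. S. Rosenbloom. Incremental non-backtracking focusing: A polynomially bounded generalization algorithm for version spaces. In *AAAI*, 1990.

(Valiant, 1984) L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.

(Verbeurgt, 1990) K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In *COLT*, 1990.

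(Winston, 1975) P. Winston. Learning structural descriptions from examples. In *The Psychology of Computer Vision*. McGraw-Hill, New York, 1975.
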